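# A Short Proof of the Guarantee for Regret Bound Balancing and Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacchiano, Dann, Gentile and Bartlett studied a master algorithm that balances the candidate regret bounds of its base learners and discards learners that fail a statistical test. They showed that it loses only a multiplicative factor against the best valid candidate bound. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions, with smaller constants. The proof never shows that the candidate bounds stay balanced. It invokes the selection rule once per learner, and rewrites the test as a threshold on the amount by which a learner exceeds its bound. A single inequality then gives the explicit guarantees for three families of candidate bounds that previously required separate case analyses.

## 1 Introduction

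In a bandit problem, an agent repeatedly chooses an action and observes the reward of that action alone. Its regret is the reward it loses relative to the best policy in a given class. Regret guarantees usually depend on assumptions about the environment, and the user seldom knows which assumptions are true.

For example, a linear bandit algorithm restricted to a few features learns quickly if those features explain the rewards, and may incur linear regret otherwise. Likewise, an optimistic algorithm with narrow confidence intervals does well until the intervals are too narrow to contain the truth. In both cases we hold several algorithms, each with a regret bound that could be false. *Model selection* asks for a master algorithm that competes with the best true bound.

In this paper we revisit the solution of Pacchiano, Dann, Gentile and Bartlett (2020), cited below as [PDGB]. Suppose that $M$ learners claim regret $d_i\sqrt n$ after $n$ plays, that $B$ of the claims are false, and that the claim of learner $\star$ is true. Their algorithm then has regret $\tilde O((M+\sqrt B\,d_\star)\,d_\star\sqrt T)$. Its analysis has become a template for later work, so it is useful to know how little of that analysis is needed.

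## 2 Related Work and our Contribution

One family of master algorithms runs an adversarial bandit algorithm over the base learners (Agarwal et al., 2017; Pacchiano, Phan et al., 2020). A second family compares the learners through confidence bounds. In the second family, Abbasi-Yadkori et al. (2020) introduced regret balancing. Their proof is very short, but their algorithm must be given the regret bound of the best learner. The algorithm of [PDGB] removes this requirement, as does the UCB-type master of Cutkosky et al. (2020), which uses a known horizon and target regrets.

The main theorem of [PDGB] is a bound for arbitrary candidate bounds (their Theorem 5.1), together with its explicit form for polynomial ones (their Theorem 5.4). Later work has mostly changed the algorithm or the setting. Cutkosky et al. (2021) developed a dynamic variant, which Liu et al. (2024) analyzed again for causal bandits. Pacchiano et al. (2024) build on the same proof technique to learn the candidate bounds from data. In Bayesian optimization, Bogunovic and Krause (2021) apply the guarantee for candidate bounds with a linear term, and Ziomek et al. (2024) adapt the original proof, including its balancing lemma. We know of no simpler proof of the theorem than the original one, and Table 1 compares against it.

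| Step | In [PDGB] | Here |
|---|---|---|
| Concentration | Two martingales on two filtrations, and the uniform boundaries of Howard et al. (2021) (Lemma A.1) | One martingale, Hoeffding's lemma and Ville's inequality |
| Elimination test | Separate derivations that valid learners survive (Section 4), that survivors have small regret (Lemma 5.3), and that large regret forces elimination (Lemma A.2) | One substitution, giving (5) |
| Selection rule | An invariant over all rounds and all pairs of active learners (Lemma 5.2) | No invariant |
| Play counts | A lemma for each family of bounds, with two, three and seven cases (Lemmas A.3, A.5, A.9) | One inequality for all three families (Lemma 4) |

*Table 1: Ingredients of the two analyses.*

Several ideas below are borrowed. The algorithm, the good event, and the plan of measuring each learner against a well-specified one through the test are from [PDGB]. Looking at the last time a learner is played is a standard device in bandit analysis, used for regret balancing by Abbasi-Yadkori et al. (2020, Theorem 2.1). The peeling argument in the appendix is classical (Darling and Robbins, 1967).

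Our contribution is to show that the last play can replace the balancing invariant, and to evaluate the test at that same moment. There the two candidate bounds compare with no additive slack. A growth condition on the valid bound alone turns this comparison into the final guarantee, whichever regime either bound is in.

### 2.1 Content of the paper

Sections 3 and 4 recall the setting and the algorithm. Section 5 proves the main theorem in its general form (Theorem 1) and its explicit form (Theorem 3). The only probabilistic step is Lemma 7 in the appendix. Two corollaries, which the main theorem does not need, cover candidate bounds with a linear term and gap-dependent regret. We do not treat the separate algorithm that [PDGB] give for adversarial contexts.

## 3 Setup and Assumptions

In round $t$, the master selects a base learner $i_t\in[M]=\{1,\dots,M\}$. A context $x_t$ is drawn from a fixed distribution, independently of everything before it. Learner $i_t$ chooses a policy $\pi_t\in\Pi$ and plays $a_t=\pi_t(x_t)$. The reward $r_t\in[0,1]$ has conditional mean $f(x_t,a_t)$ given all that precedes it, where $f$ is fixed and unknown. Set

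$$\mu_t^\star=\max_{\pi\in\Pi}f(x_t,\pi(x_t)),\qquad \mu^\star=\mathbb E[\mu^\star_t],\qquad g_t=\mu_t^\star-f(x_t,a_t)\in[0,1].$$

**Base learners.** Let $n_i(t)$, $U_i(t)$ and $\mathsf{Reg}_i(t)$ be the sums of $1$, $r_k$ and $g_k$, respectively, over the rounds $k\le t$ with $i_k=i$. The total pseudo-regret is $\mathsf{Reg}(t)=\sum_i\mathsf{Reg}_i(t)$. We take $M\ge2$, since all our bounds are immediate for a single learner.

**Candidate regret bounds.** Learner $i$ has a candidate bound $R_i$ with

$$R_i(0)=0,\qquad 0\le R_i(n)-R_i(n-1)\le1 .$$

The bound may be random, provided that $R_i(n_i(t))$ is known at the end of round $t$.

**Well- and misspecified learners.** Define the *excess* of learner $i$ by

$$X_i(t)=\mathsf{Reg}_i(t)-R_i(n_i(t)).$$

For a horizon $T$, learner $i$ is *well-specified* if $X_i(t)\le0$ for all $t\le T$, and *misspecified* otherwise. We write $\mathcal W$ and $\mathcal B$ for these two random sets, and $B=|\mathcal B|$. As in [PDGB], we assume $\mathcal W\ne\varnothing$.

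**Problem statement.** We want to bound $\mathsf{Reg}(T)$ in terms of $R_\star$, for every $\star\in\mathcal W$. The master knows neither $T$ nor $\mathcal W$. Throughout, $\wedge$ and $\vee$ denote minimum and maximum.

## 4 The Balancing and Elimination Algorithm

Fix $\delta\in(0,1)$ and an absolute constant $c\ge6$. With $\ln_+n=1\vee\ln n$, put

$$\ell(n)=\ln\frac{M\ln_+n}{\delta},\qquad w_i(t)=c\sqrt{\frac{\ell(n_i(t))}{n_i(t)}}.$$

> **Algorithm 1** [PDGB]. Start with the active set $\mathcal I_1=[M]$. In round $t=1,2,\dots$:
>
> 1. Play and update a learner $i_t\in\arg\min_{i\in\mathcal I_t}R_i(n_i(t-1))$.
> 2. Form $\mathcal I_{t+1}$ by removing each $i\in\mathcal I_t$ for which some $j\in\mathcal I_t$ satisfies
> $$\frac{U_i(t)+R_i(n_i(t))}{n_i(t)}+w_i(t)<\frac{U_j(t)}{n_j(t)}-w_j(t).\tag{1}$$

We use two conventions for expressions that [PDGB] leave undefined. Learners that have not yet been played take no part in (1). Also, $\ln_+n$ replaces their $\ln n$, which changes nothing for $n\ge3$.

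The analysis takes place on the event

$$\mathcal G=\{\,|e_i(t)|\le w_i(t)\text{ whenever }n_i(t)\ge1\,\},\qquad e_i(t)=\frac{U_i(t)+\mathsf{Reg}_i(t)}{n_i(t)}-\mu^\star .\tag{2}$$

Reward plus regret, $r_t+g_t$, has conditional mean $\mu^\star$ whichever learner is played. Thus $e_i(t)$ is an average of bounded martingale differences, and Lemma 7 shows that $\mathbb P(\mathcal G)\ge1-\delta$. The condition $c\ge6$ is needed only for that lemma.

## 5 Regret Analysis

Given $T$ and $\star\in\mathcal W$, we attach two times to each learner $i$:

- $t_i=\max\{t\le T: i\in\mathcal I_{t+1}\}$ is the last round whose test it passed;
- $s_i$ is the round just before its last play in $[T]$, with $s_i=0$ if it is never played.

Only active learners are played, so $s_i\le t_i$. Define

$$E_i(t)=\frac{n_i(t)}{n_\star(t)}R_\star(n_\star(t))+2c\left(1+\sqrt{\frac{n_i(t)}{n_\star(t)}}\right)\sqrt{n_i(t)\,\ell(T)},\tag{3}$$

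read as $0$ if $n_i(t)=0$, and as $+\infty$ if $n_i(t)>0=n_\star(t)$.

**Theorem 1.** *On $\mathcal G$, and hence with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathsf{Reg}(T)\le M+\sum_{i=1}^M R_\star(n_\star(\tau_i))+\sum_{i\in\mathcal B}E_i(\tau_i)\tag{4}$$

*simultaneously for all $T$, all $\star\in\mathcal W$ and all rounds $\tau_i$ with $s_i\le\tau_i\le t_i$.*

The choice $\tau_i=t_i$ is Theorem 5.1 of [PDGB], with $M$ in place of their additive term $2M$. The choice $\tau_i=s_i$ will give the explicit bounds. The proof needs one lemma about the test.

**Lemma 2.** *On $\mathcal G$, learner $\star$ is not eliminated in rounds $1,\dots,T$, and $X_i(t)\le E_i(t)$ for all $i$ and all $t\le t_i$.*

*Proof.* We omit the argument $t$. Substitute $U_k/n_k=\mu^\star+e_k-\mathsf{Reg}_k/n_k$, for $k=i,j$, into (1). Then $\mu^\star$ cancels, and (1) is equivalent to

$$\frac{X_i}{n_i}>\frac{\mathsf{Reg}_j}{n_j}+(w_i+e_i)+(w_j-e_j).\tag{5}$$

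On $\mathcal G$, the two brackets lie in $[0,2w_i]$ and $[0,2w_j]$. The right side is therefore nonnegative, and $\star$ is never removed because $X_\star\le0$.

For the second claim we may assume $n_i,n_\star\ge1$, as it is trivial otherwise. Since $t\le t_i$, inequality (5) fails for $j=\star$. Hence

$$X_i\le n_i\left(\frac{R_\star(n_\star)}{n_\star}+2w_i+2w_\star\right)\le E_i.\qquad\blacksquare$$

*Proof of Theorem 1.* At its last play, learner $i$ was selected while $\star$ was active, so

$$R_i(n_i(s_i))\le R_\star(n_\star(s_i)).\tag{6}$$

If $i$ is never played, both sides are zero. A play adds at most $1$ to $R_i$ and at most $1$ to $\mathsf{Reg}_i$, so

$$\big[R_i(n_i(\tau_i))-R_i(n_i(s_i))\big]+\big[\mathsf{Reg}_i(T)-\mathsf{Reg}_i(\tau_i)\big]\le n_i(T)-n_i(s_i)\le1 .$$

Rearranging, and using (6) and the monotonicity of $R_\star$, we get

$$\mathsf{Reg}_i(T)\le1+R_\star(n_\star(\tau_i))+X_i(\tau_i).$$

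The excess is at most $0$ for $i\in\mathcal W$, and at most $E_i(\tau_i)$ for $i\in\mathcal B$ by Lemma 2. Summing over $i$ gives (4). ∎

### 5.1 Gap-Independent Regret Bounds

From now on we take $\tau_i=s_i$, so that (4) implies

$$\mathsf{Reg}(T)\le M+MR_\star(T)+\sum_{i\in\mathcal B}E_i(s_i).\tag{7}$$

We consider candidate bounds that are positive for $n\ge1$ and satisfy, for some $\beta\in(0,1]$, the growth condition

$$R_\star(n)/n^\beta\ \text{ is non-decreasing in }n\ge1.\tag{8}$$

This condition is preserved when a bound is truncated at $n$. For that reason the truncated and untruncated regimes need no separate treatment.

**Theorem 3.** *Assume (8), and let $d\ge1$ satisfy $R_\star\le d\,R_i$ pointwise for all $i\in\mathcal B$. Then, on $\mathcal G$,*

$$\mathsf{Reg}(T)\le\Big(M+B^{1-\beta}d^{\frac1\beta-1}\Big)R_\star(T)+4c\,d^{\frac1{2\beta}}\sqrt{BT\,\ell(T)}+M .$$

*In particular, let $R_i(n)=d_iCn^\beta\wedge n$ with $d_i,C\ge1$. Then with probability at least $1-\delta$, for all $T$ and all $\star\in\mathcal W$,*

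$$\mathsf{Reg}(T)\le\Big(M+B^{1-\beta}d_\star^{\frac1\beta-1}\Big)d_\star CT^\beta+4c\,d_\star^{\frac1{2\beta}}\sqrt{BT\,\ell(T)}+M.\tag{9}$$

Inequality (9) is Theorem 5.4 of [PDGB], with the coefficients $1,4,1$ in place of their $2,5,2$. The proof rests on the following consequence of (6).

**Lemma 4.** *Assume (8). Let $n=n_i(s_i)\ge1$ and $m=n_\star(s_i)$. Then, on $\mathcal G$, we have $m\ge1$ and*

$$\Big(\frac nm\Big)^\beta\le1\vee\frac{R_\star(n)}{R_i(n)}.$$

*Proof.* By (6), $R_\star(m)\ge R_i(n)>0$, so $m\ge1$. The inequality is trivial for $m>n$. For $m\le n$, (6) and (8) give $R_i(n)\le R_\star(m)\le(m/n)^\beta R_\star(n)$. ∎

We keep the notation $n,m$ in the remaining proofs. Learners with $n=0$ contribute nothing to the sum in (7) and are ignored.

*Proof of Theorem 3.* Let $i\in\mathcal B$. Lemma 4 gives $n/m\le d^{1/\beta}$, and (8) gives $R_\star(m)\le(m/T)^\beta R_\star(T)$. Since $\frac nm\left(\frac mT\right)^\beta=\left(\frac nm\right)^{1-\beta}\left(\frac nT\right)^\beta$, definition (3) yields

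$$E_i(s_i)\le d^{\frac1\beta-1}\Big(\frac nT\Big)^\beta R_\star(T)+4c\,d^{\frac1{2\beta}}\sqrt{n\,\ell(T)} .$$

The right side is concave and increasing in $n$, and the counts $n_i(s_i)$ sum to at most $T$. If $B\ge1$, the sum in (7) is therefore at most $B$ times the value of the right side at $n=T/B$. If $B=0$, that sum is empty. This proves the first claim.

For (9), note that $R_\star(n)/n^\beta=d_\star C\wedge n^{1-\beta}$ is non-decreasing and that $R_\star\le d_\star R_i$. ∎

The hypotheses also hold for $R_i(n)=d_iC\sqrt{n\ln_+(n/\delta)}\wedge n$, with $\beta=\frac12$ and $d=d_\star$. Theorem 3 thus contains Theorem A.6 of [PDGB] as well, and removes the iterated logarithm from its multiplicative factor.

**Candidate bounds with a linear term.** These arise when a model is only approximately correct. The next corollary implies Theorem 5.5 of [PDGB], and does not need their assumption that $\epsilon_i\le\epsilon_\star$ for all $i\in\mathcal B$.

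**Corollary 5.** *Let $R_i(n)=(C_1\sqrt n+\epsilon_iC_2n)\wedge n$ with $C_1,C_2,\epsilon_i>0$. Then, on $\mathcal G$,*

$$\mathsf{Reg}(T)\le M+MR_\star(T)+\left(2+\frac{4c\sqrt{\ell(T)}}{C_1}\right)\Big(C_1\sqrt{BT}+\epsilon_\star C_2T\Big).$$

*Proof.* Put $F(n)=C_1\sqrt n+\epsilon_\star C_2n$. Condition (8) holds with $\beta=\frac12$, and $R_i(n)\ge C_1\sqrt n\wedge n$. So Lemma 4 gives $\sqrt{n/m}\le F(n)/(C_1\sqrt n)$. Both $\sqrt n$ and $n/\sqrt m$ are thus at most $F(n)/C_1$, and

$$E_i(s_i)\le\frac{C_1n}{\sqrt m}+\epsilon_\star C_2n+2c\Big(\sqrt n+\frac n{\sqrt m}\Big)\sqrt{\ell(T)}\le\left(2+\frac{4c\sqrt{\ell(T)}}{C_1}\right)F(n).$$

By concavity, $\sum_{i\in\mathcal B}F(n_i(s_i))\le C_1\sqrt{BT}+\epsilon_\star C_2T$. Now apply (7). ∎

### 5.2 Gap-Dependent Regret Bounds

As [PDGB] observe, a learner whose regret grows much faster than its candidate bound cannot be played often. The multiplicative factor then drops to $M$.

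**Corollary 6.** *Let $R_i(n)=d_iCn^\beta\wedge n$ and $\gamma=\beta\vee\frac12$. Suppose that $\mathsf{Reg}_i(t)\ge\Delta_in_i(t)^\alpha$ for all $t$ and all $i\in\mathcal B$, where $\Delta_i>0$ and $\alpha>\gamma$. Put*

$$\kappa_i=1\vee\frac{d_\star}{d_i},\qquad A_i=d_\star C\,\kappa_i^{\frac1\beta-1}+4c\,\kappa_i^{\frac1{2\beta}}\sqrt{\ell(T)} .$$

*Then, on $\mathcal G$,*

$$\mathsf{Reg}(T)\le M+Md_\star CT^\beta+\sum_{i\in\mathcal B}A_i\left(\frac{d_iC+A_i}{\Delta_i}\right)^{\frac{\gamma}{\alpha-\gamma}} .$$

*Proof.* Lemma 4 gives $n/m\le\kappa_i^{1/\beta}$, so $E_i(s_i)\le A_in^\gamma$ by (3). By Lemma 2,

$$\Delta_in^\alpha\le\mathsf{Reg}_i(s_i)\le R_i(n)+E_i(s_i)\le(d_iC+A_i)\,n^\gamma .$$

Hence $n^{\alpha-\gamma}\le(d_iC+A_i)/\Delta_i$. Insert this into $E_i(s_i)\le A_in^\gamma$ and apply (7). ∎

**Remark.** Corollary 6 differs from Theorem 5.6 of [PDGB] in its logarithmic factors. For $\alpha=1$ and $\beta=\frac12$, our summand is $O\big((C^2+\ell(T))(d_\star^4+d_\star d_i)/\Delta_i\big)$, whereas they state $C^2\sqrt{\ell(T)}$ in place of $C^2+\ell(T)$.

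Their form requires $C$ to grow with $1/\delta$, as it does in their applications. To see this, take $M=2$ and $R_1(n)=R_2(n)=\sqrt n$, and let one learner always earn $1$ and the other always earn $0$. For large even $T$ and $\delta=e^{-T}$, all widths exceed $1$ up to round $T$, so no learner is eliminated. The regret is then $T/2$, while their expression is $O(\sqrt T)$.

## 6 Conclusions

The guarantee for regret bound balancing and elimination follows from two facts about the moment before a learner's last play. The learner was still active, which bounds its excess. It was also selected ahead of a well-specified learner, which bounds both its candidate regret and its play count. The selection rule enters only through (6), so the same proof applies to any other schedule over the active learners that ensures this inequality.

## References

- Y. Abbasi-Yadkori, A. Pacchiano and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
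- A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.
- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano and M. Purohit. Dynamic balancing for model selection in bandits and RL. *ICML*, PMLR 139:2276–2285, 2021.
- D. A. Darling and H. Robbins. Iterated logarithm inequalities. *Proc. Natl. Acad. Sci. USA* 57, 1967.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.
- Z. Liu, I. Attias and D. M. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.
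- A. Pacchiano, C. Dann and C. Gentile. Data-driven online model selection with regret guarantees. *AISTATS*, 2024.
- [PDGB] A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore and C. Szepesvári. Model selection in contextual stochastic bandit problems. *NeurIPS*, 2020.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- J. Ziomek, M. Adachi and M. A. Osborne. Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. *NeurIPS*, 2024.

## A Proof of the Concentration Bound

We use two textbook facts.

- *Hoeffding's lemma* (Hoeffding, 1963): if $Y\in[0,2]$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}$ for all real $\lambda$.
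- *Ville's inequality* (Ville, 1939): a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists t:Z_t\ge z)\le1/z$ for all $z>0$.

**Lemma 7.** *For $c\ge6$, the event $\mathcal G$ in (2) has probability at least $1-\delta$.*

*Proof.* Let $\mathcal F_{t-1}$ contain everything that precedes the draw of $x_t$, including $i_t$. Then $r_t+g_t\in[0,2]$ and $\mathbb E[r_t+g_t\mid\mathcal F_{t-1}]=\mathbb E[\mu_t^\star\mid\mathcal F_{t-1}]=\mu^\star$. Put

$$S_i(t)=U_i(t)+\mathsf{Reg}_i(t)-n_i(t)\mu^\star.$$

By Hoeffding's lemma, $\exp(\lambda S_i(t)-\lambda^2n_i(t)/2)$ is a supermartingale. For $N,u>0$, Ville's inequality with $\lambda=\pm\sqrt{2u/N}$ gives

$$\mathbb P\big(\exists t:\ n_i(t)\le N,\ |S_i(t)|\ge\sqrt{2Nu}\big)\le2e^{-u}.$$

Apply this with $N=e^k$ and $u=\ln(4Mk^2/\delta)$, for every $i\in[M]$ and every integer $k\ge1$. The failure probabilities sum to at most $\delta\pi^2/12<\delta$.

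Suppose that no failure occurs. Given $n=n_i(t)\ge1$, take $k=\lceil\ln_+n\rceil$. Then $n\le e^k\le en$ and $k\le2\ln_+n$. Since $M\ge2$ implies $16M\le M^5$, we have $u\le\ln(16M(\ln_+n)^2/\delta)\le5\ell(n)$. Therefore

$$|e_i(t)|=\frac{|S_i(t)|}{n}\le\sqrt{\frac{10e\,\ell(n)}{n}}\le w_i(t).\qquad\blacksquare$$
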